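\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{A Short Proof of the Worst-case Error Bounds in Binary Mixture Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pool of $N$ binary sequences is to be identified from samples whose bits are flipped independently. The worst-case error exponent of Maximum Likelihood is the smallest Chernoff Information between two distinct pools. Gatmiry and Motahari bounded this quantity, determined it in several regimes, and found a phase transition at noise level $1/4$. We give a short, self-contained proof of their entire theorem. On a minimal set of coordinates that separates two pools, the difference of the counts is an integer multiple of the parity function, and the noise only rescales this function. The lower bounds then follow from the Cauchy--Schwarz inequality, and all the upper bounds from one computation. The proof also covers unequal flip rates.
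\end{abstract}

\section{Introduction}

Recovering a pool of sequences from noisy reads is a basic task in sequencing and in the learning of mixture models. Gatmiry and Motahari \cite{GM} studied how fast the error of the Maximum Likelihood (\textsf{ML}) estimator decays for the hardest pool. Their main theorem bounds the minimum Chernoff Information (\textsf{CI}) between two pools and shows that it changes form at flip probability $1/4$.

The proof in \cite{GM}, the only one we know of, runs through twelve lemmas. It writes the pools as matrices, deletes columns, and merges the remaining columns two at a time. A partition of the rows into matched quadruples shows that each merge raises a degree of regularity. A calculus argument then minimizes the \textsf{CI} between two Bernoulli distributions a given distance apart.

In this paper, two short lemmas replace this machinery. First, we compute the difference of the two noisy distributions on a minimal separating set of columns directly. This removes the merging, the quadruples and the regularity. Second, we bound the \textsf{CI} from below through the $\ell_1$ distance. This removes the Bernoulli optimization and all data processing inequalities for the \textsf{CI}. Finally, we obtain the three upper bounds at once.

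The ingredients have earlier sources. The minimal set is where the column deletion of \cite{GM} stops. Its even/odd structure is \cite[Lemma 9]{GM}, which is proved there by induction from the merging process; here it takes three lines and is the starting point. The extremal pairs and the use of H\"older's inequality on them are also from \cite{GM}. The bound on the size of the minimal set is in essence the classical bound for null designs \cite{FP}; see \cite[Section 25]{Godsil} for a similar minimality argument. The action of noise on parities is standard \cite{OD}, and is used in noisy population recovery \cite{LZ,DST} and in frequency coding \cite{SWG}. The comparison of $\ell_1$ distance with the Bhattacharyya coefficient is classical \cite{Kailath}. We prove all that we need of these facts.

Section \ref{sec:pf} sets up the model and Section \ref{sec:main} states the theorem. Section \ref{sec:proof} derives it from the two lemmas, and Section \ref{sec:con} concludes. The Appendix proves the lemmas in full.

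\section{Problem formulation}\label{sec:pf}

A source is an $N\times L$ binary matrix $\X$, where $N,L\ge1$. Two matrices count as equal when they have the same multiset of rows. An observation is produced by choosing a row uniformly at random and flipping each of its bits independently with probability $f$. Its distribution is denoted by $P_\X$.

The \textsf{CI} between distributions $P_1,P_2$ on a finite set is
\begin{equation}
\Ch(P_1,P_2)=-\log\inf_{0<\lambda<1}\sum_y P_1(y)^\lambda P_2(y)^{1-\lambda},\label{eq:ci}
\end{equation}
where $-\log0=\infty$. The quantity of interest is
\[
\Ch^*(N,L)=\min_{\X_1\ne\X_2}\Ch(P_{\X_1},P_{\X_2}).
\]
It is the exponential rate, in the number of independent observations, at which the \textsf{ML} error probability decays for the worst source \cite[Section II]{GM}. This interpretation plays no part in the proofs.

\section{Main Results}\label{sec:main}

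Throughout, let
\begin{gather*}
\Lc=\min(L,\lfloor\log_2N\rfloor+1),\\
\eta_N=\frac{1-2f}{N},\qquad
\epsilon_{\Lc,N}=\frac{[2(1-2f)]^{\Lc}}{2N}.
\end{gather*}

\begin{thm}[{\cite[Theorem 1]{GM}}]\label{thm:main}
The following hold.
\begin{enumerate}
\item If $f\le\frac14$ and $N$ is odd, then
\[
\Ch^*(N,L)=-\log\sqrt{1-\eta_N^2}.
\]
\item If $f\le\frac14$ and $N$ is even, then
\begin{align*}
&-\log\sqrt{1-\eta_N^2}\le\Ch^*(N,L)\\
&\qquad\le-\log\Big(\frac1N+\frac{N-1}{N}\sqrt{1-\eta_{N-1}^2}\Big).
\end{align*}
\item Write $N=2^{\Lc-1}k+R$ with $k$ odd and $0\le R<2^{\Lc}$. If $\frac14<f\le\frac34$, then
\begin{align*}
&-\log\sqrt{1-\epsilon_{\Lc,N}^2}\le\Ch^*(N,L)\\
&\qquad\le-\log\bigg(\sqrt{\Big(\frac{N-R}{N}\Big)^2-\epsilon_{\Lc,N}^2}+\frac RN\bigg).
\end{align*}
\end{enumerate}
\end{thm}

In \cite{GM}, part 3 is stated for $f>\frac14$, with $f\le\frac12$ understood (Definition 3 there takes $1-2f\in[0,1]$). The range above is the largest possible. Indeed, complementing all observed bits shows that $\Ch^*$ is unchanged by $f\mapsto1-f$, so parts 1 and 2 also hold for $f\ge\frac34$. For $f>\frac34$, $N=3$ and $L=2$, the value in part 1 is then smaller than the lower bound in part 3.

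\begin{cor}[{\cite[Corollary 2]{GM}}]\label{cor:eq}
In part 3, $R=0$ if and only if
\begin{enumerate}
\item $N$ is a power of $2$ with $N\le2^{L-1}$, or
\item $N=2^{L-1}(2n+1)$ with $n$ a positive integer.
\end{enumerate}
In these cases the two bounds coincide. If $f\neq\frac12$, they coincide in no other case.
\end{cor}

\section{Proof Ideas}\label{sec:proof}

We attach a number $\epsilon_S$ to each set $S$ of columns and express both bounds in terms of it. The theorem follows by minimizing $\epsilon_S$.

\subsection{Definitions}

It costs nothing to give column $\ell$ its own flip rate $f_\ell\in[0,1]$. For $S\subseteq\{1,\dots,L\}$, put
\[
\rho_S=\prod_{\ell\in S}(1-2f_\ell),\qquad
\epsilon_S=\frac{2^{|S|}\,|\rho_S|}{2N}.
\]
For $x,y\in\{0,1\}^S$, let $W_S(y\mid x)$ be the probability that the noise turns $x$ into $y$, and let $\chi(x)=\prod_{\ell\in S}(-1)^{x_\ell}$ be the parity function. Then
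\begin{equation}
\begin{gathered}
\sum_xW_S(y\mid x)=1,\\
\sum_x\chi(x)W_S(y\mid x)=\rho_S\,\chi(y).
\end{gathered}\label{eq:noise}
\end{equation}
Indeed, both sums factor over the columns, and the $\ell$th factors are $(1-f_\ell)+f_\ell$ and $(-1)^{y_\ell}[(1-f_\ell)-f_\ell]$.

\subsection{The Two Bounds}

\begin{lem}[Lower Bound]\label{lem:lower}
For any sources $\X_1\ne\X_2$, there is a set $S$ of columns with $1\le|S|\le\Lc$ such that
\[
\Ch(P_{\X_1},P_{\X_2})\ge-\log\sqrt{1-\epsilon_S^2}.
\]
\end{lem}

\begin{lem}[Upper Bound]\label{lem:upper}
Let $S$ be a nonempty set of columns, and let $N=2^{|S|-1}k+R$ with $k\ge1$ odd and $R\ge0$. Then there are sources $\X_+\ne\X_-$ such that
\[
\Ch(P_{\X_+},P_{\X_-})\le-\log\bigg(\sqrt{\Big(\frac{N-R}{N}\Big)^2-\epsilon_S^2}+\frac RN\bigg).
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

When all flip rates equal $f$, we have $\epsilon_S=|2(1-2f)|^{|S|}/(2N)$.

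\subsubsection{Case 1: $f\le\frac14$}
Here $2(1-2f)\ge1$, so the least value of $\epsilon_S$ over $1\le|S|\le\Lc$ is $\eta_N$, attained at $|S|=1$. Lemma \ref{lem:lower} gives the lower bounds of parts 1 and 2. Lemma \ref{lem:upper} with $|S|=1$ gives the upper bounds: take $(k,R)=(N,0)$ for odd $N$, and $(k,R)=(N-1,1)$ for even $N$, using $\eta_N=\frac{N-1}{N}\eta_{N-1}$.

\subsubsection{Case 2: $\frac14<f\le\frac34$}
Here $|2(1-2f)|\le1$, so the least value is $|\epsilon_{\Lc,N}|$, attained at $|S|=\Lc$. Lemma \ref{lem:lower} gives the lower bound of part 3. Since $N\ge2^{\Lc-1}$, we have $k\ge1$, and Lemma \ref{lem:upper} with $|S|=\Lc$ gives the upper bound. \hfill$\square$

\subsection{Generalized Theorem}

Let $\Ch^*(N,L,F)$ be the minimum \textsf{CI} for flip rates $F=(f_1,\dots,f_L)\in[0,\frac12]^L$. The next statement is \cite[Theorem 11]{GM}, written so as to include the case $\gamma=0$.

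\begin{thm}\label{thm:gen}
Let $\gamma$ be the number of columns with $f_\ell>\frac14$, and let $\Kc=\min(\max(\gamma,1),\lfloor\log_2N\rfloor+1)$. Let $T$ consist of $\Kc$ columns with the largest flip rates, and write $N=2^{\Kc-1}k+R$ with $k$ odd and $0\le R<2^{\Kc}$. Then
\begin{align*}
&-\log\sqrt{1-\epsilon_T^2}\le\Ch^*(N,L,F)\\
&\qquad\le-\log\bigg(\sqrt{\Big(\frac{N-R}{N}\Big)^2-\epsilon_T^2}+\frac RN\bigg).
\end{align*}
\end{thm}

\begin{proof}
Column $\ell$ contributes the factor $2(1-2f_\ell)\ge0$ to $\epsilon_S$. This factor decreases with $f_\ell$ and is below $1$ exactly when $f_\ell>\frac14$. So $T$ minimizes $\epsilon_S$ over $1\le|S|\le\Lc$. Apply Lemma \ref{lem:lower}, and Lemma \ref{lem:upper} with $S=T$.
\end{proof}

\section{Conclusion}\label{sec:con}

Both sides of the theorem of Gatmiry and Motahari come from identity \eqref{eq:noise}. Each column of a minimal separating set doubles the number of patterns on which the two sources must differ, and damps the difference by $1-2f$. The two effects balance at $f=\frac14$. At that point every $\epsilon_S$ equals $1/(2N)$, so Lemma \ref{lem:upper} with $R=0$ shows in addition that the lower bound of part 2 is exact whenever $2^L$ does not divide $N$. We have not determined $\Ch^*(N,L)$ in the other cases where the two bounds differ.

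\appendix

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lower}}]
For a set $S$ of columns and $x\in\{0,1\}^S$, let $h_S(x)$ be the number of rows of $\X_1$ that restrict to $x$ on $S$, minus the same number for $\X_2$. This function is not identically zero when $S$ contains all the columns. Fix an inclusion-minimal $S$ with $h_S\not\equiv0$. It is nonempty, since both matrices have $N$ rows.

If $x,x'\in\{0,1\}^S$ differ in exactly one column $\ell$, then $h_S(x)+h_S(x')$ is a value of $h_{S\setminus\{\ell\}}$, which is zero by minimality. Thus flipping any bit changes the sign of $h_S$, and
\[
h_S=c\,\chi\quad\text{for a nonzero integer }c.
\]
In particular $2^{|S|}\le\sum_x|h_S(x)|\le2N$, so $|S|\le\Lc$.

Write $P_u=P_{\X_u}$ for $u=1,2$. By \eqref{eq:noise}, the marginals of $P_1$ and $P_2$ on $S$ differ at each $y\in\{0,1\}^S$ by
\[
\frac1N\sum_xh_S(x)W_S(y\mid x)=\frac{c\,\rho_S}{N}\chi(y).
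\]
By the triangle inequality, with the sums from here on running over $\{0,1\}^L$,
\[
\sum|P_1-P_2|\ge2^{|S|}\frac{|c\,\rho_S|}{N}\ge2\epsilon_S.
\]
Let $B=\sum\sqrt{P_1P_2}$. The Cauchy--Schwarz inequality gives
\begin{align*}
4\epsilon_S^2&\le\sum\big(\sqrt{P_1}-\sqrt{P_2}\big)^2\cdot\sum\big(\sqrt{P_1}+\sqrt{P_2}\big)^2\\
&=(2-2B)(2+2B).
\end{align*}
Hence $B\le\sqrt{1-\epsilon_S^2}$. Taking $\lambda=\frac12$ in \eqref{eq:ci} gives $\Ch(P_1,P_2)\ge-\log B$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:upper}}]
Let $\X_\pm$ be zero outside $S$. On $S$, let its rows be $(k\pm\chi(x))/2$ copies of each $x\in\{0,1\}^S$, together with $R$ further zero rows. These multiplicities are non-negative integers because $k\ge1$ is odd. The two matrices are distinct, and each has $2^{|S|-1}k+R=N$ rows.

The observed bits outside $S$ are independent of those in $S$ and have the same distribution for both sources, so they contribute a factor $1$ to the sum in \eqref{eq:ci}. By \eqref{eq:noise}, the bits in $S$ have distribution
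\[
Q_\pm(y)=\frac{k\pm\rho_S\chi(y)}{2N}+w(y),\quad w(y)=\frac RN\,W_S(y\mid0).
\]
Put $a=\frac{k+\rho_S}{2N}\ge0$ and $b=\frac{k-\rho_S}{2N}\ge0$. The pair $(Q_+,Q_-)$ equals $(a+w,b+w)$ at half of the points $y$, and $(b+w,a+w)$ at the other half. For $0<\lambda<1$, H\"older's inequality gives
\[
(a+w)^\lambda(b+w)^{1-\lambda}\ge a^\lambda b^{1-\lambda}+w,
\]
and likewise with $a$ and $b$ exchanged. Summing over $y$ and applying the AM--GM inequality,
\begin{align*}
\sum_yQ_+^\lambda Q_-^{1-\lambda}
&\ge2^{|S|-1}\big(a^\lambda b^{1-\lambda}+b^\lambda a^{1-\lambda}\big)+\frac RN\\
&\ge2^{|S|}\sqrt{ab}+\frac RN\\
&=\sqrt{\Big(\frac{N-R}{N}\Big)^2-\epsilon_S^2}+\frac RN.
\end{align*}
This holds for every $\lambda\in(0,1)$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:eq}}]
Write $N=2^jm$ with $m$ odd. Then $R=0$ if and only if $\Lc=j+1$. If $m=1$, then $\lfloor\log_2N\rfloor=j$, and the condition reads $L\ge j+1$. If $m\ge3$, then $\lfloor\log_2N\rfloor>j$, and it reads $L=j+1$. These are the two listed cases.

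Now put $r=R/N$ and $t=\sqrt{(1-r)^2-\epsilon_{\Lc,N}^2}$. The bounds coincide exactly when
\[
1-\epsilon_{\Lc,N}^2-(t+r)^2=2r(1-r-t)
\]
vanishes. It does if $r=0$. If $f\ne\frac12$, then $t<1-r$, so it vanishes only if $r=0$.
\end{proof}

\end{document}
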